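\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}

\begin{document}
\title{\textbf{Sharp bounds for approximating extreme-value copulas by maxima of dynamic normal copulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~We consider the limits of normalized maxima of $n$ independent $d$-variate observations, where the $i$th observation has a normal copula whose correlation matrix may depend on $i$ and $n$. We ask how closely these limits approximate an arbitrary extreme-value copula. For every $T>0$, all extremal coefficients can be matched simultaneously between the factors $1-e^{-T}$ and $1+T$, and $1+T$ is the best upper factor valid in all dimensions. In particular, the best dimension-free two-sided factor is $1.806\ldots$. For the whole stable tail dependence function, with the same lower factor, the best upper factor has exact order $1+\min(T,\log d)\log d$ in the worst case. If the correlations do not depend on $i$, the worst-case loss is at least a power of $d$.
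\end{quote}

\section{Introduction}\label{sec1}

For a $d\times d$ correlation matrix $R$, possibly singular, the normal copula $C_R$ is the distribution function of $(\Phi(Z_1),\dots,\Phi(Z_d))$, where $Z\sim N(0,R)$ and $\Phi$ is the standard normal distribution function. Let $X_{n1},\dots,X_{nn}$ be independent random vectors with continuous margins $F_1,\dots,F_d$, and let $X_{ni}$ have copula $C_{R_{ni}}$. We call this model a \emph{dynamic} normal copula, and we call it \emph{static} if $R_{ni}$ does not depend on $i$. Write $[d]=\{1,\dots,d\}$. For $x\in[0,\infty)^d$ and large $n$, put
\begin{equation}\label{eq1.1}
G_n(x)=\Pp\Big(n\big(\max_{1\le i\le n}F_j(X_{ni,j})-1\big)\le -x_j,\ j\in[d]\Big)
=\prod_{i=1}^nC_{R_{ni}}(\one-x/n).
\end{equation}

A fixed correlation below one gives asymptotically independent maxima (Sibuya (1960)), so the risk of joint extremes may be understated. H\"usler and Reiss (1989) recovered dependence by letting the correlation tend to one at rate $1/\log n$; see also Frick and Reiss (2013) and Kabluchko (2011). For $d=2$ and correlations $1-m(i/n)/\log n$ with $m$ continuous and positive, Liao et al.\ (2016) proved that $G_n\to e^{-\tilde\ell}$, where
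\begin{equation}\label{eq1.2}
\tilde\ell(x)=\int_0^1\left[x_1\Phi\Big(\sqrt{m(s)}+\frac{\log(x_1/x_2)}{2\sqrt{m(s)}}\Big)
+x_2\Phi\Big(\sqrt{m(s)}+\frac{\log(x_2/x_1)}{2\sqrt{m(s)}}\Big)\right]ds .
\end{equation}
Wang et al.\ (2017) obtained the second-order term, of order $\log\log n/\log n$, for monotone $m$. Engelke et al.\ (2015) classified the bivariate limits for arbitrary correlations, constructed multivariate limits as max-mixtures of H\"usler--Reiss laws, and showed that they realize a large family of tail correlation functions.

A general extreme-value copula is $\exp\{-\ell(-\log u_1,\dots,-\log u_d)\}$, where $\ell$ is a stable tail dependence function:
\begin{equation}\label{eq1.3}
\ell(x)=\int\max_{j\in[d]}x_jg_j\,d\mu
\end{equation}
for probability densities $g_1,\dots,g_d$ with respect to some measure $\mu$; see Segers (2012). Its extremal coefficients are $\theta(S)=\ell(\one_S)$, $S\subset[d]$. The number $\ell(x)$ is the limiting rate at which at least one component exceeds its threshold, and $\theta(S)$ is this rate when the components in $S$ are all monitored at the same quantile. A multiplicative error in $\ell$ is therefore a multiplicative error in a joint return period.

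Since \eqref{eq1.2} is symmetric, not every $\ell$ is a limit of dynamic normal copulas. In this paper we ask how much is lost by using them anyway: how large can the error be after the correlations have been chosen as well as possible? We determine the optimal dimension-free constant for the extremal coefficients, and the exact order in $d$ for the whole function $\ell$. The closest results known to us concern exact realizability. Besides Engelke et al.\ (2015), Strokorb and Schlather (2015) realized every system of extremal coefficients by a max-linear model, Fiebig et al.\ (2017) studied the polytope of tail dependence matrices, and Jan\ss en et al.\ (2023) related these matrices to metric embeddings. We know of no earlier worst-case bounds for approximation by the Gaussian limits.

Our upper bounds use the hitting partition of a max-stable vector (Wang and Stoev (2011), Dombry and \'Eyi-Minko (2013)), which is a form of the coupling of Kleinberg and Tardos (2002). We stop it at a finite level and put the unassigned indices in one block, a device familiar from rounding algorithms (C\u alinescu et al.\ (2000)). The main work is in the lower bounds, which cover all arrays of correlation matrices. They use the inequality of Harris (1960), the theorem of Lov\'asz (1978) on Kneser graphs, and random tree codes with expurgation, as in coding theory.

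Section \ref{sec2} states the results and gives examples. Section \ref{sec3} contains the proofs.

\section{Main Results}\label{sec2}

Let $\cD_d$ be the set of functions $\tilde\ell$ such that $G_n\to e^{-\tilde\ell}$ pointwise for some array $(R_{ni})$. For $d\ge2$ and $T\in(0,\infty]$, let $K_d(T)$ be the infimum of the numbers $K$ with the following property: for every $d$-variate stable tail dependence function $\ell$ there is $\tilde\ell\in\cD_d$ such that
\begin{equation}\label{eq2.1}
(1-e^{-T})\,\ell(x)\le\tilde\ell(x)\le K\,\ell(x)\qquad\text{for all }x\in[0,\infty)^d .
\end{equation}
Define $K_d^*(T)$ in the same way, with \eqref{eq2.1} required only for $x\in\{0,1\}^d$. The case $T=\infty$ asks for a model that never understates the risk. Both quantities are at least $1$. Both are nondecreasing in $d$, as one sees by duplicating a coordinate. We write $a\asymp b$ if $a/b$ lies between two positive absolute constants.

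The first theorem concerns the extremal coefficients.

\begin{theorem}\label{the2.1}
\begin{itemize}
\item[(i)] For every $T\in(0,\infty)$, we have $K_d^*(T)\le1+T$ for all $d$, and
\[
\lim_{d\to\infty}K_d^*(T)=1+T .
\]
\item[(ii)] Uniformly in $d\ge2$ and $T\in(0,\infty]$, we have $K_d^*(T)\asymp1+\min(T,\log d)$.
\end{itemize}
\end{theorem}

\noindent{\bf Example 2.1.}~Take $T=\log20$. In any dimension, every extreme-value copula has a dynamic normal approximation whose extremal coefficients all lie between $0.95$ and $4$ times the true ones.

To balance the two errors, let $c^*=1.806\ldots$ be the root of $c(1-e^{1-c})=1$. Taking $T=c^*-1$ gives
\[
\theta(S)/c^*\le\tilde\ell(\one_S)\le c^*\,\theta(S)\qquad\text{for all }S\subset[d].
\]
No $c\in(1,c^*)$ works in all dimensions. Indeed, $1-e^{-T}=1/c$ forces $T>c^*-1$, and part (i) would then give $c\ge1+T>c^*$.

\medskip
Once the components may be monitored at different quantiles, no dimension-free bound remains.

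\begin{theorem}\label{the2.2}
Uniformly in $d\ge2$ and $T\in(0,\infty]$, we have
\[
K_d(T)\asymp1+\min(T,\log d)\,\log d .
\]
\end{theorem}

\noindent{\bf Example 2.2.}~Let $c_d$ be the infimum of the $c>1$ such that every $\ell$ admits $\tilde\ell\in\cD_d$ with $\ell/c\le\tilde\ell\le c\,\ell$. Then $c_d\asymp\sqrt{\log d}$. For the upper bound take $T=(\log d)^{-1/2}$ and use $1-e^{-T}\ge T/(1+T)$. For the lower bound, $1-e^{-T}=1/c$ gives $T\ge1/c$, so $c\ge K_d(T)$ is at least a constant times $(\log d)/c$.

\medskip
The last theorem shows that the dependence of the correlations on $i$ is essential. We have not optimized its exponent.

\begin{theorem}\label{the2.3}
Let $k=\lceil d^{1/12}\rceil$ and $\ell(x)=k^{-1}\sum_jx_j+(1-k^{-1})\max_jx_j$. Suppose that $\tilde\ell$ is the limit of a static normal copula, and that $a\,\ell\le\tilde\ell\le b\,\ell$ on $\{0,1\}^d$ with $a>0$. Then $b/a\ge d^{1/12}/5$.
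\end{theorem}

\noindent{\bf Example 2.3.}~The function $\ell$ in Theorem \ref{the2.3} itself belongs to $\cD_d$. Use independent components for a fraction $1/k$ of the observations, and perfectly correlated components for the others.

\begin{remark}
The worst-case cost of using a dynamic normal copula can be summarized as follows.
\begin{itemize}
\item[(i)] If errors in both directions are allowed, the optimal factor increases to $1.806\ldots$ for the extremal coefficients, and has order $\sqrt{\log d}$ for the whole function $\ell$.
\item[(ii)] If the risk must never be understated, the optimal factor has order $\log d$ for the extremal coefficients, and order $(\log d)^2$ for $\ell$.
\item[(iii)] A ratio $c$ or $1/c$ between $\tilde\ell$ and $\ell$ on a ray gives the uniform distance $(1-1/c)\,c^{-1/(c-1)}$ between $e^{-\tilde\ell}$ and $e^{-\ell}$ on that ray. Hence, as $d\to\infty$, the worst-case uniform error of the best approximation tends to $0.214\ldots$ over the points $t\one_S$, and to $1$ over all points.
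\end{itemize}
All these statements concern the limit $n\to\infty$ taken with $d$ fixed.
\end{remark}

\section{Proofs}\label{sec3}

We begin by describing $\cD_d$. Let $\cV_d$ be the set of matrices $\Gamma\in[0,\infty]^{d\times d}$ for which $\Gamma_{jj'}<\infty$ is an equivalence relation, and $\Gamma_{jj'}=|a_j-a_{j'}|^2$ within each class for some $a_1,\dots,a_d\in\mathbb R^d$. The entries $\sqrt{\Gamma_{jj'}}$ satisfy the triangle inequality. Take one copy of $\mathbb R^d$ for each class. Let $f_j$ be the $N(a_j,I)$ density on the copy belonging to the class of $j$, and zero on the other copies. The H\"usler--Reiss function with parameter $\Gamma$ is
\[
\ell_\Gamma(x)=\int\max_jx_jf_j,\qquad\text{and we put}\quad\theta_\Gamma(S)=\ell_\Gamma(\one_S).
\]
Direct integration gives
\begin{equation}\label{eq3.1}
\int\sqrt{f_jf_{j'}}=e^{-\Gamma_{jj'}/8},\qquad\text{and}\quad
\int_{\{f_j>0\}}f_{j'}^2/f_j=e^{\Gamma_{jj'}}\quad\text{if }\Gamma_{jj'}<\infty .
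\end{equation}
The first lemma extends Theorem 3.1 of Engelke et al.\ (2015) to degenerate and infinite parameters by a routine compactness argument.

\begin{lemma}\label{lem3.1}
The set $\cV_d$ is compact, and $\ell_\Gamma(x)$ is continuous in $\Gamma$. The class $\cD_d$ consists of the functions $\E\ell_\Gamma$, where $\Gamma$ is a random element of $\cV_d$. For a static model, $\Gamma$ can be taken nonrandom.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.1}.}~~Let a sequence in $\cV_d$ converge entrywise to $\Gamma$. By the triangle inequality, $\Gamma_{jj'}<\infty$ is an equivalence relation. Within each of its classes, the vectors $a_j$ converge after translation and passage to a subsequence, so the densities converge in $L^1$. For $j,j'$ in different classes, $\int\min(f_j,f_{j'})\to0$ by \eqref{eq3.1}. This proves compactness and continuity.

For a correlation matrix $R$, put $\Gamma_n(R)=(4(1-R_{jj'})\log n)_{j,j'}\in\cV_d$. After transforming the margins, Theorem 3.1 of Kabluchko (2011) states that
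\[
\Gamma_n(R_n)\to\Gamma\text{ entrywise in }[0,\infty]\quad\Longrightarrow\quad n\big(1-C_{R_n}(\one-x/n)\big)\to\ell_\Gamma(x).
\]
The matrices $R_n(\Gamma)=(e^{-\Gamma_{jj'}/(4\log n)})_{j,j'}$ are correlation matrices, and $\Gamma_n(R_n(\Gamma))\to\Gamma$ uniformly on the compact space $\cV_d$. We can use them to complete any subsequence, so the implication also holds along subsequences. By compactness and continuity, $n(1-C_R(\one-x/n))-\ell_{\Gamma_n(R)}(x)\to0$ uniformly in $R$. Hence
\[
-\log G_n(x)=\frac1n\sum_{i=1}^n\ell_{\Gamma_n(R_{ni})}(x)+o(1).
\]
Pass to a weakly convergent subsequence of the empirical measures of the $\Gamma_n(R_{ni})$. This shows that every limit has the stated form. In the static case these measures are point masses, and so is their limit. Conversely, take $R_{ni}=R_n(\Gamma^{(i)})$, where the empirical measures of $\Gamma^{(1)},\Gamma^{(2)},\dots$ converge to the law of $\Gamma$. \qed

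\medskip
Say that $j$ \emph{beats} $j'$ at a point if $f_j>f_{j'}$ there, ties being broken by a fixed order of the indices. For $j\in S$, let $p_j^S$ be the integral of $f_j$ over the set where $j$ beats all other elements of $S$. Then $\sum_{j\in S}p_j^S=\theta_\Gamma(S)$.

\begin{lemma}\label{lem3.2}
For $\Gamma\in\cV_d$, $j,j'\in[d]$, $S\subset[d]$, a measurable set $\Omega$ and $x\ne0$, we have
\begin{gather}
e^{-\Gamma_{jj'}}\Big(\int_\Omega f_{j'}\Big)^2\le\int_\Omega f_j,\label{eq3.2}\\
\sum_{l\in S}(p_l^S)^2e^{-\Gamma_{jl}}\le1,\label{eq3.3}\\
\ell_\Gamma(x)\ge\Big(\sum_lx_l\Big)^2\Big/\sum_{l,l'}\sqrt{x_lx_{l'}}\,e^{-\Gamma_{ll'}/8}.\label{eq3.4}
\end{gather}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.2}.}~~Inequality \eqref{eq3.2} follows from the Cauchy--Schwarz inequality and \eqref{eq3.1}. Summing it over the disjoint sets that define the $p_l^S$ gives \eqref{eq3.3}. For \eqref{eq3.4}, integrate
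\[
\sum_lx_lf_l\le\big(\max_lx_lf_l\big)^{1/2}\sum_l(x_lf_l)^{1/2},
\]
and use the Cauchy--Schwarz inequality and \eqref{eq3.1} again. \qed

\medskip
The next lemma gives all the upper bounds in Theorems \ref{the2.1} and \ref{the2.2}.

\begin{lemma}\label{lem3.3}
With $t_0=\min(T,1+\log d)$, we have $K_d^*(T)\le1+t_0$ and $K_d(T)\le1+t_0(1+\log d)$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.3}.}~~Changing measure in \eqref{eq1.3}, write $\ell(x)=\E\max_jx_jW_j$ with $W_j\ge0$, $\E W_j=1$ and $\sum_jW_j=d$. Let $(\zeta_i,W^{(i)})$ be the points of a Poisson process on $(0,\infty)\times\mathbb R^d$ with intensity $d\zeta\,\Pp(W\in dw)$, independent of $W$. For each $j$, the variable $E_j=\min_i\zeta_i/W_j^{(i)}$ is standard exponential, and the minimum is attained at a single point.

If $E_j\le T$, put $j$ in the block labelled by that point. Put all other indices in one extra block. This defines a random partition $\Pi$ of $[d]$. Let $\Gamma$ be $0$ within blocks and $\infty$ between blocks. By Lemma \ref{lem3.1},
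\[
\tilde\ell(x)=\E\sum_{B\in\Pi}\max_{j\in B}x_j
\]
belongs to $\cD_d$.

A point $(\zeta,W)$ added to the process receives the indices with $\zeta<Y_j:=W_j\min(E_j,T)$, for almost every $\zeta$. By the Mecke formula, the labelled blocks contribute
\[
I(x)=\E\int_0^\infty\max\{x_j:\zeta<Y_j\}\,d\zeta,\qquad\max\emptyset=0 .
\]
The extra block contributes at most $\max_jx_j\le\ell(x)$. Thus $I\le\tilde\ell\le I+\ell$.

Let $j^*$ maximize $x_jW_j$. It depends only on $W$, so
\[
I(x)\ge\E x_{j^*}Y_{j^*}=(1-e^{-T})\,\ell(x).
\]
Next put $\tau=\min(T,\max_jE_j)$. This variable is independent of $W$, and $\E\tau\le t_0$ by a union bound. Hence $I(\one_S)=\E\max_{j\in S}Y_j\le t_0\,\theta(S)$.

For general $x$, the integrand in $I(x)$ vanishes for $\zeta\ge d\tau$. It is bounded both by $\max_jx_j$ and by $(\tau/\zeta)\max_jx_jW_j$. Splitting the integral at $\zeta=\tau$ gives $I(x)\le t_0(1+\log d)\,\ell(x)$. \qed

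\begin{remark}
Up to a factor $1\pm\varepsilon$, the function $\tilde\ell$ just constructed is also obtained from nonsingular correlations $1-m_{jj'}(i/n)/\log n$ with continuous positive profiles, as in \eqref{eq1.2}. Give each partition a subinterval of $[0,1]$ whose length is its probability. On that interval, for $j\ne j'$, set $m_{jj'}=\eta$ within blocks and $m_{jj'}=\eta+1/\eta$ between blocks. Interpolate linearly near the endpoints. The resulting matrices are positive definite for large $n$. As $\eta$ and the interpolation intervals shrink, the limit tends to $\tilde\ell$ by Lemma \ref{lem3.1}, uniformly on the unit sphere because these functions are norms.
\end{remark}

For the lower bounds with large $T$ we use the following theorem of Lov\'asz (1978): if the $k$-subsets of $[3k]$ are coloured so that disjoint sets get different colours, then at least $k+2$ colours are needed.

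\begin{lemma}\label{lem3.4}
Let $\cA$ be the family of $k$-subsets of $[3k]$, let $M=|\cA|$, and index the coordinates by $\cN\times\cA$ for a finite set $\cN$. Call $(v,A)$ and $(v',A')$ rivals if $v\ne v'$ or $A\cap A'=\emptyset$. Let $T\ge300k$, and let $\Gamma$ be random with $\E\theta_\Gamma(S)\ge(1-e^{-T})|S|$ for every set $S$ of pairwise rivals. Then there is a set $J=J(\Gamma)$ of coordinates such that $\E|J|\ge k|\cN|/2$ and
\[
\sum_{j'\in J\setminus\{j\}}e^{-\Gamma_{jj'}}\le M^{-31}\qquad\text{for all }j\in J .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.4}.}~~Since $3\le M\le8^k$, we have $e^{-T}\le\delta:=M^{-140}$. Let $\Omega_j$ be the set where $j$ beats all its rivals, and put $r_j=1-\int_{\Omega_j}f_j$.

Independently for each $v\in\cN$, choose a uniform pair of disjoint sets $A,A'\in\cA$. Let $S$ consist of all the resulting coordinates $(v,A)$ and $(v,A')$. By assumption, $\E\sum_{j\in S}(1-p_j^S)\le2\delta|\cN|$. At each point outside $\Omega_j$ some rival beats $j$, and two given rivals both lie in $S$ with probability at least $M^{-2}$. Fubini's theorem therefore gives
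\[
\E\sum_jr_j\le2M^2\delta|\cN| .
\]
Call $v$, and all coordinates $(v,A)$, \emph{clean} if $r_{(v,A)}\le4M^2\delta$ for every $A$. By Markov's inequality, the expected number of clean $v$ is at least $|\cN|/2$.

Let $j$ be clean. For a clean rival $j'$ we have $r_{j'}\le1/2$, so \eqref{eq3.2} gives $e^{-\Gamma_{jj'}}\le4\int_{\Omega_{j'}}f_j$. These sets $\Omega_{j'}$ are disjoint from $\Omega_j$, and no point lies in more than $M$ of them. Thus
\begin{equation}\label{eq3.5}
\sum_{j'\text{ clean rival of }j}e^{-\Gamma_{jj'}}\le4Mr_j\le16M^3\delta\le M^{-134}.
\end{equation}

For each clean $v$, choose greedily a maximal subset of $\{v\}\times\cA$ in which $\Gamma_{jj'}>33\log M$ for all distinct $j,j'$. Let $J$ be the union of these subsets. Colour each $j=(v,A)$ by a chosen element $j'$ of the same $v$ with $\Gamma_{jj'}\le33\log M$. Two coordinates of the same colour have $\Gamma$-entry at most $132\log M$, so by \eqref{eq3.5} they are not rivals. By Lov\'asz's theorem, each clean $v$ contributes at least $k+2$ elements to $J$. Finally, the sum in the lemma is at most $M\cdot M^{-33}+M^{-134}\le M^{-31}$. \qed

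\medskip
\noindent{\bf Proof of Theorem \ref{the2.1}.}~~The upper bounds follow from Lemma \ref{lem3.3}. For the lower bounds, index the coordinates by the $k$-subsets $A$ of $[N]$, and let $g_A$ in \eqref{eq1.3} be the uniform density on $A$. Then
\begin{equation}\label{eq3.6}
\theta(S)=\frac1k\Big|\bigcup_{A\in S}A\Big| .
\end{equation}

We first prove (ii). Put $k=\lfloor\min(T,\log d)/300\rfloor$. If $k=0$, the bound $K_d^*(T)\ge1$ suffices. Otherwise take $N=3k$, so that there are $M\le8^k\le d$ coordinates and $\theta(\cA)=3$. Suppose that $\E\ell_\Gamma$ satisfies \eqref{eq2.1} on indicator vectors. Apply Lemma \ref{lem3.4} with $|\cN|=1$. For distinct $j,j'\in J$ we have $e^{-\Gamma_{jj'}/8}\le M^{-3}$, so \eqref{eq3.4} gives $\theta_\Gamma(J)\ge|J|/2$. Hence $3K\ge\E\theta_\Gamma(\cA)\ge k/4$, which proves (ii).

To prove (i), fix $T<\infty$ and $K>\sup_dK_d^*(T)$, and put $\delta=e^{-T}$. We must show that $K\ge1+T$. Fix $k$. For each $N$ there is a random $\Gamma$ with
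\begin{equation}\label{eq3.7}
(1-\delta)\,\theta(S)\le\E\theta_\Gamma(S)\le K\,\theta(S)\qquad\text{for all }S .
\end{equation}
Relabelling $[N]$ at random makes its law invariant under permutations. By Lemma \ref{lem3.1} and a diagonal argument, we obtain a random $\Gamma$ indexed by all $k$-subsets of $\mathbb N$. Its law is invariant under finite permutations of $\mathbb N$, and \eqref{eq3.7} holds for all finite $S$. Write $A\sim A'$ if $\Gamma_{AA'}<\infty$, and let $\#(S)$ be the number of classes meeting $S$. Since $\#(S)\le\theta_\Gamma(S)$, we have
\begin{equation}\label{eq3.8}
\E\#(S)\le K\,\theta(S).
\end{equation}

\emph{Step 1: disjoint sets are usually inequivalent.} Let $A_1,A_2,\dots$ be disjoint $k$-sets. Put $S=\{A_1,\dots,A_r\}$, $p_j=p_{A_j}^S$ and $\xi_j^{(r)}=\sum_{l\le r}e^{-\Gamma_{A_jA_l}}$. Summing \eqref{eq3.3} over $S$ gives $\sum_jp_j^2\xi_j^{(r)}\le r$. By the Cauchy--Schwarz inequality, the $p_j$ with $\xi_j^{(r)}>\lambda$ have sum at most $r\lambda^{-1/2}$. Since $\theta(S)=r$, invariance and \eqref{eq3.7} yield
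\[
1-\delta\le\Pp(\xi_1^{(r)}\le\lambda)+\lambda^{-1/2}.
\]
Let $r\to\infty$ and then $\lambda\to\infty$. We find that $\sum_{l\ge2}e^{-\Gamma_{A_1A_l}}$ is finite with probability at least $1-\delta$. Its terms are nonnegative and exchangeable, so by de Finetti's theorem the sum is almost surely $0$ or $\infty$. Therefore
\begin{equation}\label{eq3.9}
\Pp(A_1\not\sim A_l\text{ for all }l\ge2)\ge1-\delta .
\end{equation}

\emph{Step 2: large classes have small total mass.} Let $\mu_N$ be the uniform law on the $k$-subsets of $[N]$, and fix $\eta>0$. Call a class \emph{heavy} if its $\mu_N$-measure exceeds $\eta$, and \emph{light} otherwise. Let $u_N$ be the total measure of the heavy classes. For fixed $r$, a sample of $r$ independent draws from $\mu_N$ consists of disjoint sets with probability $1-o(1)$. Consider the event that the first draw is equivalent to none of the others. By \eqref{eq3.9} and invariance,
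\[
1-\delta-o(1)\le1-\E u_N+(1-\eta)^{r-1}.
\]
As $r$ is arbitrary,
\begin{equation}\label{eq3.10}
\limsup_{N\to\infty}\E u_N\le\delta .
\end{equation}

\emph{Step 3: a set slightly larger than $k$ meets many classes.} Fix $\varepsilon>0$. Independently of $\Gamma$, let $B$ contain each element of $[N]$ independently with probability $(1+\varepsilon)k/N$. Let $S_B$ be the family of $k$-subsets of $B$. Then $\E\theta(S_B)\le1+\varepsilon$, and Chebyshev's inequality gives
\[
\Pp(|B|<k)\le\gamma:=\frac{1+\varepsilon}{\varepsilon^2k}.
\]

Condition on $\Gamma$. For a light class $c$, the probability $\pi_c$ that $S_B$ meets $c$ satisfies
\[
\pi_c\le\eta\binom Nk\Big(\frac{(1+\varepsilon)k}N\Big)^k\le\eta':=\eta\,e^{(1+\varepsilon)k}.
\]
We take $\eta$ so small that $\eta'<1$. Let $\mathcal G$ be the event that $S_B$ meets no light class, and let $g$ be its probability. Harris' inequality says that decreasing events for independent Bernoulli variables are positively correlated. Hence $g\ge\prod_c(1-\pi_c)>0$. Using $-\log(1-\pi_c)\le\pi_c/(1-\eta')$, we get
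\begin{equation}\label{eq3.11}
\sum_{c\text{ light}}\pi_c\ge(1-\eta')\log(1/g).
\end{equation}

Given $|B|\ge k$, a uniform element of $S_B$ has law $\mu_N$, and on $\mathcal G$ it lies in a heavy class. So $g\le u_N+\gamma$. The event $\mathcal H$ that $S_B$ meets a heavy class is increasing, and it contains $\mathcal G\cap\{|B|\ge k\}$. A second use of Harris' inequality gives
\[
g\,\Pp(\mathcal H\mid\Gamma)\ge\Pp(\mathcal H\cap\mathcal G\mid\Gamma)\ge g-\gamma .
\]
Combine this with \eqref{eq3.11} and the inequality $\min(1,y)\le\log(1+2y)$ for $y\ge0$. We obtain
\begin{align*}
\E[\#(S_B)\mid\Gamma]&\ge(1-\eta')\big[\log(1/g)+1-\min(1,\gamma/g)\big]\\
&\ge(1-\eta')\big[1-\log(g+2\gamma)\big]\ge(1-\eta')\big[1-\log(u_N+3\gamma)\big].
\end{align*}
By \eqref{eq3.8}, Jensen's inequality and \eqref{eq3.10},
\[
K(1+\varepsilon)\ge(1-\eta')\big[1-\log(\delta+3\gamma)\big].
\]
Let $\eta\to0$, then $k\to\infty$, and finally $\varepsilon\to0$. This gives $K\ge1+T$. \qed

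\medskip
To prove Theorem \ref{the2.2}, we construct a function $\ell$ in which many scales overlap completely. We then show that a Gaussian limit cannot make them overlap.

Fix $H\ge1$, and put $q=2^{64}$ and $N=131H$. Consider words $s$ over the alphabet $[q]$ with length $1\le|s|\le H$. Choose vectors $e_s\in\mathbb F_2^N$ with the following property:
\begin{equation}\label{eq3.12}
\begin{gathered}
\text{for any two words of length $H$, the vectors indexed by}\\
\text{their distinct nonempty prefixes are linearly independent.}
\end{gathered}
\end{equation}
Such a choice exists, since independent uniform vectors fail with probability at most $q^{2H}2^{2H}2^{-N}<1$.

Let $V_s$ be the span of the vectors indexed by the nonempty prefixes of $s$. A \emph{node} is a word $s$ together with a coset of $V_s$, and its \emph{level} is $|s|$. The set $\cN_s$ of nodes with word $s$ partitions $\mathbb F_2^N$ into $2^{N-|s|}$ cosets. There are at most $q^H2^N=2^{195H}$ nodes in all.

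Let $\cA$ be either the family consisting of one singleton, or the family of $k$-subsets of $[3k]$. Put $M=|\cA|$. The coordinates are the pairs $j=(v,A)$, where $v$ is a node and $A\in\cA$. Define $\ell$ by \eqref{eq1.3}, with $g_j$ the uniform density on $v\times A$.

Choose a uniform word $\sigma$ of length $H$, and then a uniform coset $Q$ of $V_\sigma$. Let $\cT$ be the set of nodes contained in $Q$ whose word is a prefix of $\sigma$. Define $x^\cT_{(v,A)}=2^{h-H}$ if $v\in\cT$ has level $h$, and $x^\cT_{(v,A)}=0$ if $v\notin\cT$. Every $x_j^\cT g_j$ is at most three times the uniform density on $Q\times\bigcup\cA$. Therefore
\begin{equation}\label{eq3.13}
\ell(x^\cT)\le3 .
\end{equation}

\begin{lemma}\label{lem3.5}
Fix $\Gamma$ and weights $w_j\in[0,1]$. Suppose that, for every word $s$ and every $j\in\cN_s\times\cA$ with $w_j>0$,
\begin{equation}\label{eq3.14}
\sum_{j'\in(\cN_s\times\cA)\setminus\{j\}}w_{j'}^2\,e^{-\Gamma_{jj'}}\le M^{-31}.
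\end{equation}
Then, with the expectation taken over $\cT$,
\[
\E\ell_\Gamma(x^\cT)\ge\frac1{60}\sum_s\frac{q^{-|s|}}{|\cN_s|}\sum_{j\in\cN_s\times\cA}w_j .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem3.5}.}~~Fix $v\in\cN_s$ with $|s|=h$, and condition on $v\in\cT$. Then $\sigma$ is a uniform extension of $s$, and $Q=v+V_\sigma$. Write $\sigma|l$ for the prefix of length $l$. The other nodes of level $h$ in $\cT$ are
\[
v'=v+\sum_{l=1}^Lc_l\,e_{\sigma|(h+l)},\qquad1\le L\le H-h,\quad c_l\in\mathbb F_2,\quad c_L=1 .
\]
By \eqref{eq3.12}, the pair $(v,v')$ determines both $L$ and $\sigma|(h+L)$. So there are at most $(2q)^L$ possible nodes $v'$ of type $L$, and each lies in $\cT$ with conditional probability $q^{-L}$. We give $v$ itself type $0$.

Retain each coordinate $j$ with probability $w_j$, independently of the others and of $\cT$. Call $j$ \emph{active} if it is retained and its node lies in $\cT$. For active $j$, let
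\[
\Xi_j=\sum e^{-\Gamma_{jj'}/32},
\]
where the sum is over the other active coordinates $j'$ of the same level. We have $w_{j'}e^{-\Gamma_{jj'}/32}\le(w_{j'}^2e^{-\Gamma_{jj'}})^{1/32}$. Apply H\"older's inequality and \eqref{eq3.14} to each type $L$ separately. This gives
\[
\E[\Xi_j\mid j\text{ active}]\le\sum_{L\ge0}q^{-L}\big(M(2q)^L\big)^{31/32}M^{-31/32}
\le\sum_{L\ge0}\big(2q^{-1/32}\big)^L=2 .
\]
Call an active $j$ \emph{good} if $\Xi_j\le4$. Given that $j$ is active, it is good with probability at least $1/2$.

Let $y_j=x_j^\cT$ for good $j$, and $y_j=0$ otherwise. A node $v\in\cN_s$ lies in $\cT$ with probability $q^{-|s|}2^{H-N}$. Hence
\begin{equation}\label{eq3.15}
\E\sum_jy_j\ge\frac12\sum_s\frac{q^{-|s|}}{|\cN_s|}\sum_{j\in\cN_s\times\cA}w_j .
\end{equation}

Now take any coordinate $j$ and any level $h$ that has a good coordinate. Let $j_0$ minimize $\Gamma_{jj_0}$ among the good coordinates of level $h$. For every good $j'$ of that level, the triangle inequality gives $\Gamma_{j_0j'}\le4\Gamma_{jj'}$. Thus
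\[
\sum_{j'\text{ good of level }h}e^{-\Gamma_{jj'}/8}\le1+\Xi_{j_0}\le5 .
\]
If $j,j'$ are good and the level of $j'$ is $L$ less than that of $j$, then $\sqrt{y_jy_{j'}}=2^{-L/2}y_j$. Grouping each pair by its member of higher level, we get
\[
\sum_{j,j'}\sqrt{y_jy_{j'}}\,e^{-\Gamma_{jj'}/8}\le5\Big(1+2\sum_{L\ge1}2^{-L/2}\Big)\sum_jy_j\le30\sum_jy_j .
\]
By \eqref{eq3.4}, $\ell_\Gamma(x^\cT)\ge\ell_\Gamma(y)\ge\frac1{30}\sum_jy_j$. Together with \eqref{eq3.15}, this proves the lemma. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{the2.2}.}~~The upper bound follows from Lemma \ref{lem3.3}. For the lower bound, put
\[
t=\min(T,\log d),\qquad H=\lfloor(\log d)/300\rfloor,\qquad k=\lfloor t/300\rfloor\le H .
\]
If $H=0$, the bound $K_d(T)\ge1$ suffices. So assume $H\ge1$, in which case $H\ge(\log d)/600$.

Use the function $\ell$ constructed above, with $M=1$ if $k=0$ and with the $k$-subsets of $[3k]$ if $k\ge1$. It has at most $2^{195H+3k}\le d$ coordinates. Suppose that $\E\ell_\Gamma$ satisfies \eqref{eq2.1}, and take $\cT$ independent of $\Gamma$. By \eqref{eq3.13}, $\E\ell_\Gamma(x^\cT)\le3K$. Note also that $\sum_sq^{-|s|}=H$.

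Suppose that $k=0$. For $j\in\cN_s$, take $w_j=p_j^{\cN_s}$. Condition \eqref{eq3.14} follows from \eqref{eq3.3}. The nodes in $\cN_s$ are disjoint, so $\theta(\cN_s)=|\cN_s|$ and
\[
\E\sum_{j\in\cN_s}w_j=\E\theta_\Gamma(\cN_s)\ge(1-e^{-T})|\cN_s| .
\]
Lemma \ref{lem3.5} gives $K\ge(1-e^{-T})H/180$. Since $t<300$, we have $1-e^{-T}\ge t/301$.

Suppose that $k\ge1$. Rivals in $\cN_s\times\cA$ have densities with disjoint supports, so Lemma \ref{lem3.4} applies for each word $s$. Let $w$ be the indicator of the union of the resulting sets $J$. Then \eqref{eq3.14} holds, and Lemma \ref{lem3.5} gives $K\ge kH/360$. Here $k\ge t/600$.

In both cases $K_d(T)$ is at least an absolute constant times $t\log d$. Since also $K_d(T)\ge1$, the theorem follows. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{the2.3}.}~~By Lemma \ref{lem3.1}, $\tilde\ell=\ell_\Gamma$ for a nonrandom $\Gamma$. Evaluating at a singleton gives $a\le1\le b$. Put $\kappa=b/a$. We may assume that $\kappa\le k$, since otherwise there is nothing to prove. With $p_j=p_j^{[d]}$, we have
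\[
\Theta:=\sum_jp_j=\theta_\Gamma([d])\ge ad/k\ge d/k^2 .
\]
By H\"older's inequality and \eqref{eq3.3}, for every $j$,
\[
\sum_lp_l\,e^{-\Gamma_{jl}/8}=\sum_l\big(p_l^2e^{-\Gamma_{jl}}\big)^{1/8}p_l^{3/4}\le\Theta^{3/4}d^{1/8}.
\]
Draw $j_1,\dots,j_k$ independently from the law $(p_l/\Theta)_l$. Since $k\le2d^{1/12}$,
\[
\E e^{-\Gamma_{j_1j_2}/8}\le(d/\Theta^2)^{1/8}\le(k^4/d)^{1/8}\le\sqrt2\,d^{-1/12}.
\]
Hence, for some outcome,
\[
\sum_{l,l'\le k}e^{-\Gamma_{j_lj_{l'}}/8}\le(1+\sqrt2)\,k^2d^{-1/12}.
\]
Let $S=\{j_1,\dots,j_k\}$. Repeating a coordinate does not change $\theta_\Gamma(S)$, so \eqref{eq3.4} gives $\theta_\Gamma(S)\ge d^{1/12}/(1+\sqrt2)$. On the other hand, $|S|\le k$ implies $\theta(S)\le2$, so $\theta_\Gamma(S)\le2b\le2\kappa$. It follows that $\kappa\ge d^{1/12}/5$. \qed

\end{document}
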